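\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}
\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pgen}{\ensuremath{(\mathbf{P})}}
\newcommand{\Psym}{\ensuremath{(\mathbf{P_{sym}})}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\journal{}

\begin{document}

\begin{frontmatter}

\title{No Kinks but Conical Belts: Regularity of Optimal Convex Shapes in
Optimal Insulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Numerical minimization of the heat decay rate of a convex body with an
optimally distributed insulating film produces shapes with a kink along the rim
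of the film. We ask whether this kink is real and prove that it is not. For
every mass of insulating material, locally optimal convex domains in two and
three dimensions have no edge in the closure of the insulated region. In the
rotationally symmetric problem each rim circle even lies in the interior of a
conical belt, and in the plane each rim point lies in the interior of a
segment. In these two settings the profile curve is locally of class
$C^{1,1/2}$ whenever the multiplier of the volume constraint is positive, which
is the case for minimizers with small mass and always in the plane. For planar
minimizers with small mass the exponent $1/2$ is sharp.
\end{abstract}

\begin{keyword}
shape optimization \sep optimal insulation \sep convexity \sep regularity \sep
free boundary

\MSC[2020] 49Q10 \sep 49N60 \sep 35R35
\end{keyword}

\end{frontmatter}

\section{Introduction}

A convexity constraint makes it easier to find optimal shapes, but harder to say
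how smooth they are. Many perturbations of a convex domain are not admissible,
and the outcome depends on the leading term of the functional. If this is the
perimeter, optimal convex domains are of class $C^{1,1}$, see \cite{LNP} and
\cite{LP}. For Dirichlet eigenvalues under a volume constraint they are $C^1$
(cf.\ \cite{Bucur}), and for the second eigenvalue in the plane they are
$C^{1,1/2}$ if the boundary contains finitely many segments (cf.\ \cite{Lam}).
Other functionals lead to polygons (cf.\ \cite{LNP}).

The eigenvalue of optimal insulation,
\[
\lambda_m(\Omega)=\min\Big\{J_m(u,\Omega):=\int_\Omega|\nabla u|^2\dd x
+\frac1m\Big(\int_{\partial\Omega}|u|\dd s\Big)^2 :\ \int_\Omega u^2\dd x=1\Big\},
\]
combines the first two cases. It is the heat decay rate of a body covered in the
best way by a film of mass $m$, and the thickness of the film is proportional to
the trace of an eigenfunction $u\ge0$, see \cite{BBN} and the survey \cite{CNT}.
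Where $u>0$ the boundary term acts as a weighted perimeter. For small $m$ a part
of the boundary is left bare (cf.\ \cite{BBN}, \cite{HLL}), and there $u$ solves
a Dirichlet problem. At the rim of the film the weight degenerates and neither
theory applies.

This is where computations show a singularity. Following the experiments in
\cite{BB}, Keller, Bartels and Wachsmuth \cite{KBW} proved existence of optimal
convex bodies of revolution and approximated them. For $m=2,\dots,9$ they found a
kink at the place where the eigenfunction vanishes, and they suggested that the
optimal domains are non-smooth for low masses. Kinks are also reported in
\cite{BBK}, where no symmetry is imposed. We are not aware of a regularity result
for these domains.

Our goal is to decide whether the kink exists. We show that, for every mass and
without any symmetry, a locally optimal convex domain has no edge under the film
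or along its rim. For the problem of \cite{KBW} the meridian is in fact
\emph{straight} near every rim point off the axis, so the film always ends inside
a conical belt. On the bare part the regularity is decided by the sign of an
explicit multiplier. If it is positive, the meridian is locally $C^{1,1/2}$ and
its curvature can become unbounded only at bare end points of segments. For the
planar problem with small mass we prove that this does happen.

The main difficulty is an edge on which $u$ vanishes while it grows linearly
along both faces. Cutting off such an edge, as in \cite{Bucur} and \cite{LP}, may
increase the energy. We round it and raise the temperature along it at the same
time. The gain from this coupling beats all losses because an edge has zero
capacity.

In Section \ref{sec:state} we introduce the multiplier and study the
eigenfunction near its zeros. Edges are excluded in Section \ref{sec:edges}. In
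Section \ref{sec:belts} we derive the optimality condition for the dimensionally
reduced problem and obtain the conical belts, and Section \ref{sec:bare} treats
the bare part. Small masses, the relation to the numerical experiments and the
questions left open are discussed in Section \ref{sec:small}.

\section{Locally Optimal Domains and the State Equation}
\label{sec:state}

For $d\in\{2,3\}$, a volume $M>0$ and a mass $m>0$ we consider the problem
\begin{align*}
\text{Minimize }\ & J_m(u,\Omega)\\
\text{w.r.t. }\ & \Omega\subset\R^d \text{ bounded, open and convex, and }
u\in H^1(\Omega) \tag{$\mathbf{P}$}\\
\text{s.t. }\ & |\Omega|=M \text{ and } \|u\|_{L^2(\Omega)}=1.
\end{align*}
We write \Psym{} for the problem of \cite{KBW}, in which $d=3$ and both $\Omega$
and $u$ are invariant under rotations about a fixed axis. The two boundary points
on the axis are the \emph{poles}. A pair $(\Omega,u)$ with $u\ge0$ is
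\emph{locally optimal} if it minimizes $J_m$ among all admissible pairs whose
domain is sufficiently close to $\Omega$ in the Hausdorff distance. This includes
minimizers in a hold-all domain that are compactly contained in it.

Until Section \ref{sec:small} we fix a locally optimal pair for \Pgen{} or
\Psym{} and set
\[
\lambda=J_m(u,\Omega),\qquad c=\frac1m\int_{\partial\Omega}u\dd s,\qquad
\Lambda=\frac1M\Big(\frac{2\lambda}{d}-mc^2\Big).
\]
The outer unit normal is denoted by $\nu$, and $C$ is a generic positive
constant.

\subsection{The State Equation and the Volume Multiplier}

\begin{lemma}\label{lem:state}
We have $c>0$, $u\in H^2(\Omega)\subset C(\overline\Omega)$, and $u>0$ and
$-\Delta u=\lambda u$ in $\Omega$. Almost everywhere on $\partial\Omega$ the flux
$g=-\partial_\nu u$ satisfies
\begin{equation}\label{eq:bc}
|g|\le c,\qquad g=c\ \text{ where } u>0,\qquad \nabla u=-g\nu\ \text{ where } u=0.
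\end{equation}
\end{lemma}

\begin{proof}
Comparing $u$ with $u+t(v-u)$ and letting $t\downarrow0$ gives
\[
\int_\Omega\nabla u\cdot\nabla(v-u)\dd x+c\int_{\partial\Omega}(|v|-|u|)\dd s
\ge\lambda\int_\Omega u(v-u)\dd x
\]
for all $v\in H^1(\Omega)$. For \Psym{} we first take symmetric $v$ and then use
that averaging over rotations does not increase $\int_{\partial\Omega}|v|\dd s$.
Thus $u$ is the unique weak solution of $-\Delta u+u=f$,
$-\partial_\nu u\in\beta(u)$, with $f=(\lambda+1)u$ and $\beta$ the
subdifferential of $c|\cdot|$. By \cite[Theorem 3.2.3.1]{Gri}, on a bounded convex
domain this problem has a solution in $H^2$ for every $f\in L^2$ and every
maximal monotone graph $\beta$ with $0\in\beta(0)$. This proves \eqref{eq:bc},
since the tangential gradient vanishes a.e.\ on $\{u=0\}$. Finally $\lambda>0$, so
$u>0$ in $\Omega$, and
$0<\lambda\int_\Omega u\dd x=\int_{\partial\Omega}g\dd s\le c|\partial\Omega|$.
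\qed
\end{proof}

For $d=2$ it follows that $M\Lambda=\int_\Omega|\nabla u|^2\dd x>0$. We split the
boundary into the \emph{insulated part}, the \emph{rim} and the \emph{bare part},
\[
\cI=\partial\Omega\cap\{u>0\},\qquad \cR=\overline{\cI}\setminus\cI,\qquad
\cB=\partial\Omega\setminus\overline{\cI}.
\]
The singular set $\cS$ consists of the boundary points with more than one
supporting hyperplane. Every relatively open subset of
$\partial\Omega$ that does not meet $\cS$ is of class $C^1$.

A \emph{competitor} is a bounded, open and convex set $\Omega'$ together with a
function $0\le v\in H^1(\Omega')$, both symmetric in the case of \Psym. No
normalization is required. With $V=|\Omega'|$, $S=\int_{\partial\Omega'}v\dd s$ and
$L=\int_{\Omega'}v^2\dd x$ we put
\begin{align*}
E(\Omega',v)&=\int_{\Omega'}|\nabla v|^2\dd x+\Lambda V+2cS-\lambda L,\\
\mathfrak d(\Omega',v)&=|V-M|+|S-mc|+|L-1|.
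\end{align*}

\begin{lemma}\label{lem:lagr}
If $\Omega'$ is close to $\Omega$ and $\mathfrak d(\Omega',v)$ is small, then
$E(\Omega',v)\ge E(\Omega,u)-C\,\mathfrak d(\Omega',v)^2$.
\end{lemma}

\begin{proof}
Rescaling $\Omega'$ to volume $M$ and using local optimality, we obtain
\[
\int_{\Omega'}|\nabla v|^2\dd x+F(V,S,L)\ge0,\qquad
F(V,S,L)=\frac{MS^2}{mV}-\lambda\Big(\frac MV\Big)^{2/d}L,
\]
with equality for $(\Omega,u)$. The gradient of $F$ at $(M,mc,1)$ is
$(\Lambda,2c,-\lambda)$, and the claim follows from Taylor's formula. \qed
\end{proof}

\subsection{The Eigenfunction near its Zeros}

For $y\in\partial\Omega$ let $h_y$ be the distance to a supporting hyperplane at
$y$. It is an affine function on $\Omega$.

\begin{lemma}\label{lem:barrier}
Let $\varepsilon>0$, $a\ge0$ and $0<t\le2\varepsilon/(\lambda\|u\|_{L^\infty})$, and
assume that $u\le ah_y+\varepsilon t$ in $\Omega\cap B_t(y)$. If
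$a+6\varepsilon\le c$, or if $u=0$ on $\partial\Omega\cap B_t(y)$, then
\[
u(x)\le(a+4\varepsilon)h_y(x)+\varepsilon|x-y|^2/t\quad\text{in }\Omega\cap B_t(y).
\]
In particular $u(y)=0$.
\end{lemma}

\begin{proof}
Let $w=(a+4\varepsilon)h_y+\varepsilon(|x-y|^2-4h_y^2)/t$. In $\Omega\cap B_t(y)$ we
have $0\le h_y\le t$, hence
\[
w\ge ah_y+\varepsilon|x-y|^2/t,\qquad|\nabla w|\le a+6\varepsilon,\qquad
-\Delta w\ge2\varepsilon/t\ge-\Delta u.
\]
Thus $(u-w)_+$ vanishes on $\Omega\cap\partial B_t(y)$, and
\[
\int_{\Omega\cap B_t(y)}|\nabla(u-w)_+|^2\dd x\le
\int_{\partial\Omega\cap B_t(y)}(-g-\partial_\nu w)(u-w)_+\dd s.
\]
Since $g=c$ where $u>w$, the right-hand side is non-positive in both cases.
Therefore $u\le w$. \qed
\end{proof}

We consider zeros $y_k\to y$ of $u$ on $\partial\Omega$ and scales $t_k\to0$ with
\begin{equation}\label{eq:vmo}
t_k^{2-d}\int_{\Omega\cap B_{Nt_k}(y_k)}|D^2u|^2\dd x\to0\qquad\text{for all }N\ge1.
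\end{equation}
For $d=2$ this always holds. For \Psym{} it holds whenever $y$ is not a pole,
because at least $1/(Ct_k)$ disjoint rotated copies of the ball fit into a ring of
vanishing volume. For $d=3$ and $y_k=y$ it holds at $\cH^1$-almost every $y$ and
for all scales, since $|D^2u|^2\in L^1$, see \cite[Section 2.4.3]{EG}. We call $y$
a \emph{wedge point} if the tangent cone at $y$ is the intersection of two
half-spaces with linearly independent outer unit normals $\nu_\pm$.

\begin{lemma}\label{lem:blowup}
Assume \eqref{eq:vmo} and that either \textup{(i)} $y\notin\cS$, or \textup{(ii)}
$y_k=y$ is a wedge point. Then there is $p\in\R^d$ such that, along a subsequence
and for all $N$,
\begin{equation}\label{eq:blowup}
t_k^{1-d}\int_{\partial\Omega\cap B_{Nt_k}(y_k)}|\nabla u-p|^2\dd s
+\sup_{\Omega\cap B_{Nt_k}(y_k)}\frac{|u(x)-p\cdot(x-y_k)|^2}{t_k^2}\to0.
\end{equation}
In case \textup{(i)}, $p=-a\nu(y)$ with a \emph{slope} $a\in[0,c]$. If
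$y_k=y\in\cR$, then $a=c$ in case \textup{(i)} and $p\cdot\nu_\pm=-c$ in case
\textup{(ii)}.
\end{lemma}

\begin{proof}
The convex sets $(\Omega-y_k)/t_k$ converge to the tangent cone at $y$, and their
normals converge almost everywhere. On their intersections with $B_N(0)$ the
Poincar\'e, trace and Sobolev inequalities hold uniformly. Hence \eqref{eq:blowup}
holds with $p$ replaced by the mean $p_k$ of $\nabla u$ over
$\Omega\cap B_{t_k}(y_k)$.

For each face of the tangent cone, with normal $\nu_*$, we can therefore choose
boundary points $x_k$ at which \eqref{eq:bc} holds, such that $\nu(x_k)\to\nu_*$ and
$\nabla u(x_k)-p_k\to0$. This gives $|p_k\cdot\nu_*|\le c+o(1+|p_k|)$. If $e$ is
orthogonal to all $\nu_*$, then $\pm e$ lie in the tangent cone, and $u\ge0$ gives
$p_k\cdot e=o(1+|p_k|)$. So $(p_k)$ is bounded, and a subsequence converges to some
$p$, which has the stated form in case (i).

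In case (ii), \eqref{eq:bc} shows that for each sign $|p\cdot\nu_\pm|\le c$, and that
$p\cdot\nu_\pm=-c$ or $p$ is a multiple of $\nu_\pm$. If $p$ is a multiple of $\nu_+$
and $p\cdot\nu_-=-c$, then $|p|\le c$ forces $p=-c\nu_-$, which is impossible. The
same holds with the signs exchanged. Thus $p=0$ or $p\cdot\nu_\pm=-c$.

Now let $y_k=y$. In case (i), and with $a=0$ in case (ii) if $p=0$, we infer from
\eqref{eq:blowup} that
\begin{equation}\label{eq:near}
u\le ah_z+o(t_k)\ \text{ in }\Omega\cap B_{t_k}(z),\quad\text{uniformly for }
z\in\partial\Omega\cap B_{t_k}(y).
\end{equation}
If $a<c$, Lemma \ref{lem:barrier} gives $u=0$ on $\partial\Omega\cap B_{t_k}(y)$ for
large $k$, so that $y\notin\cR$. \qed
\end{proof}

\section{Absence of Edges}
\label{sec:edges}

We first compute the effect of removing a part of the body. Let
$\Omega'\subset\Omega$ be convex and $Z=\Omega\setminus\Omega'$. Let $X$ be a
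Lipschitz unit vector field on $\overline Z$ with $\dv X\ge0$ that agrees with the
outer normal of $\Omega'$ on $\Omega\cap\partial\Omega'$. We denote by $\eta$ the
non-negative measure given by $\dv X\dd x$ on $Z$ and by $(1-X\cdot\nu)\dd s$ on
$\partial\Omega\setminus\partial\Omega'$. For continuous $0\le v\in H^1(\Omega)$ the
divergence theorem yields
\begin{equation}\label{eq:div}
\int_{\partial\Omega}v\dd s-\int_{\partial\Omega'}v\dd s
=\int_Z\nabla v\cdot X\dd x+\int v\dd\eta.
\end{equation}
In particular $\eta$ has total mass $|\partial\Omega|-|\partial\Omega'|$, and
\begin{equation}\label{eq:cut}
E(\Omega',v)-E(\Omega,v)\le\int_Z\big(2c|\nabla v|-|\nabla v|^2+\lambda v^2-\Lambda\big)\dd x
-2c\int v\dd\eta.
\end{equation}
The first integrand is bounded from above by $c^2+\lambda v^2-\Lambda$.

\begin{theorem}\label{thm:edges}
Let $(\Omega,u)$ be locally optimal for \Pgen{} or \Psym. Then
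\begin{itemize}
\item[\textup{(a)}] $\cS\cap\cI=\emptyset$,
\item[\textup{(b)}] $\cH^{d-2}(\cS\cap\cR)=0$,
\item[\textup{(c)}] $\cS\cap\cB=\emptyset$ if $\Lambda>0$.
\end{itemize}
In particular $\partial\Omega$ is $C^1$ if $d=2$. For \Psym{} the only possible
singular points in $\overline\cI$ are poles at which $u$ vanishes.
\end{theorem}

\begin{proof}
(a) Given $y\in\cS$, we choose coordinates with $y=0$ and
$\Omega\subset\{x_2>b|x_1|\}$ for some $b>0$. Let $\Omega'=\Omega\cap\{x_2>t\}$ and
$X=-e_2$. For \Psym{} this cut can be taken orthogonal to the axis if $y$ is a
pole. Otherwise we carry out the two-dimensional construction in the meridian
plane and rotate it. Then $\dv X\ge0$, since $X$ does not point towards the axis,
and the estimates for $d=2$ below apply up to constant factors.

By \eqref{eq:div} and the Cauchy--Schwarz inequality,
$\mathfrak d(\Omega',u)^2=o(|Z|+\int u\dd\eta)$ as $t\to0$. Lemma \ref{lem:lagr} and
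\eqref{eq:cut} thus give
\begin{equation}\label{eq:cut2}
c\int u\dd\eta\le\int_Z\big(2c|\nabla u|-|\nabla u|^2+\lambda u^2-\Lambda\big)\dd x
+o(|Z|)\le C|Z|.
\end{equation}
Assume $u(y)>0$. Let $Z'=Z\cap\{|x_3|<\delta\}$, or $Z'=Z$ if $d=2$, with $\delta$ so
small that $u\ge u(y)/2$ on $Z'$ for small $t$. Since $Z$ is convex and
$0\in\overline Z$, we have $|Z'|\ge|Z|/C$. Since $Z$ contains a ball of radius $t/C$,
we have $|\partial Z|\le C|Z|/t$. Moreover $\nu_1^2\le2(1-X\cdot\nu)$. Hence
\[
\frac{|Z|}{C}\le|Z'|=\int_{\partial Z'\cap\partial\Omega}x_1\nu_1\dd s
\le Ct\Big(\frac{|Z|}{t}\Big)^{1/2}\Big(\int u\dd\eta\Big)^{1/2}.
\]
So $\int u\dd\eta\ge|Z|/(Ct)$, which contradicts \eqref{eq:cut2}.

(b) We now round all edges at once. Let $\Omega_t=\{x:B_t(x)\subset\Omega\}$,
$\Omega'=\Omega_t+B_t(0)$ and $X=\nabla\dist(\cdot,\Omega_t)$. Outside $\Omega'$ the
field $X$ is $1/t$-Lipschitz, and $\dv X\ge0$ because the distance is convex. The
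set $\Omega_t$ contains a copy of $\Omega$ scaled by $1-Ct$, so
$|\partial\Omega|-|\partial\Omega_t|\le Ct$. Together with
$|\Omega\setminus\Omega_t|\le t|\partial\Omega|$ and
$|\Omega'\setminus\Omega_t|\ge t|\partial\Omega_t|$ this gives
\begin{equation}\label{eq:round}
|Z|\le Ct^2,\qquad\eta(\R^d)\le Ct.
\end{equation}

If $d=3$, only countably many points have a three-dimensional normal cone. So for
$d=2,3$, $\cH^{d-2}$-almost every $y\in\cS\cap\cR$ is a wedge point that satisfies
\eqref{eq:vmo}. At such a point there is $\delta>0$ such that, as $t\to0$,
\begin{equation}\label{eq:good}
\int_{\partial\Omega\cap B_t(y)}(c-g)\dd s=o(t^{d-1}),\qquad
\eta(B_t(y))\ge\delta t^{d-1}.
\end{equation}
The first relation is Lemma \ref{lem:blowup}. For the second, note that $X=\nu$ on
$\partial\Omega\cap\partial\Omega'$ and $1-X\cdot\nu=|X-\nu|^2/2$. For a small fixed
$\varepsilon$, the field $X$ varies by at most $|\nu_+-\nu_-|/4$ on
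$\partial\Omega\cap B_{\varepsilon t}(y)$, while $\nu$ is close to each of $\nu_\pm$ on
a fixed fraction of this set.

Assume that (b) fails. If $d=3$, the normal cone attached to a point of $\cS$ meets
a segment with rational end points. So $\cS$ is covered by countably many Lipschitz
curves, namely the nearest point projections of these segments onto
$\overline\Omega$ (cf.\ \cite[Section 2.2]{Sch}). By Egorov's theorem one of these
curves contains a compact set $G$ with $\cH^1(G)>0$ on which \eqref{eq:good} holds
uniformly. For \Psym{} we take a circle about the axis as $G$, and for $d=2$ a
point. In all cases, for small $s$, a maximal $s$-separated subset of $G$ has
between $s^{2-d}/C$ and $Cs^{2-d}$ elements. In particular
$|\{\dist(\cdot,G)<s\}|\le Cs^2$.

For $A\ge1$ and $N=e^{A^2}$ we raise the temperature along $G$ by setting
\[
v=u+\zeta,\qquad
\zeta(x)=At\,\min\Big\{1,\Big(\frac{\log(Nt/\dist(x,G))}{\log N}\Big)_+\Big\}.
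\]
In the following $C$ does not depend on $A$, and $t$ is small depending on $A$. A
dyadic decomposition gives $\int|\nabla\zeta|^2\dd x\le CA^2t^2/\log N=Ct^2$. By
Lemma \ref{lem:state} and the first relation in \eqref{eq:good},
\[
E(\Omega,v)-E(\Omega,u)=2\int_{\partial\Omega}(c-g)\zeta\dd s
+\int_\Omega\big(|\nabla\zeta|^2-\lambda\zeta^2\big)\dd x\le o(t^2)+Ct^2.
\]
We have $v\ge At$ on at least $t^{2-d}/C$ disjoint balls $B_t(y)$ with $y\in G$.
Hence \eqref{eq:cut}, \eqref{eq:round} and the second relation in \eqref{eq:good}
give
\[
E(\Omega',v)-E(\Omega,v)\le Ct^2-At^2/C.
\]
Finally $\mathfrak d(\Omega',v)\le Ct$ by \eqref{eq:div} and \eqref{eq:round}. Lemma
\ref{lem:lagr} now yields $A\le C$, which is false for large $A$.

(c) We first show that $\nabla u(x)\to0$ as $x\to z$ for $z\in\cS\cap\cB$. The unit
vectors of the tangent cone at $z$ have a connected neighborhood that covers less
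than half of the sphere. Its first Dirichlet eigenvalue is therefore
$\gamma(\gamma+d-2)$ with $\gamma>1$. Separation of variables gives a solution of
$-\Delta w=\lambda w$ that is comparable to $|x-z|^\gamma$ in $\overline\Omega$ near
$z$, and $u\le Cw$ by the maximum principle in small domains. For every
$\varepsilon>0$ we can thus apply Lemma \ref{lem:barrier} with $a=0$ at the boundary
point nearest to $x$. This gives $u(x)\le5\varepsilon\dist(x,\partial\Omega)$ near
$z$, and interior estimates prove the claim.

Let $y\in\cS\cap\cB$ and cut as in (a). As $t\to0$ the sets $\overline Z$ decrease to
$F=\overline\Omega\cap\{x_1=x_2=0\}\subset\cS$. If $F=\{y\}$, then $u$ and $\nabla u$
tend to zero uniformly on $Z$. Otherwise $F$ is a segment, and $F\setminus\cB$ is a
compact $\cH^1$-null set by (a) and (b). By convexity each section
$Z\cap\{x_3=s\}$ has area at most $3|Z|/\cH^1(F)$. Hence $u$ and $\nabla u$ tend to
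zero uniformly outside an arbitrarily small fraction of $Z$. The integrand in
\eqref{eq:cut2} is bounded from above, so in both cases \eqref{eq:cut2} gives
$0\le(-\Lambda+o(1))|Z|$. Thus $\Lambda\le0$. \qed
\end{proof}

\section{The Reduced Problem and Conical Belts}
\label{sec:belts}

In this section and the next we treat \Psym{} and the planar problem together. For
\Psym{} let $r$ be the distance to the axis, $\omega\subset\{r>0\}$ one half of the
cross section, $\Gamma=\partial\omega\cap\{r>0\}$ and $\rho=2\pi r$. For $d=2$ let
$\omega=\Omega$, $\Gamma=\partial\Omega$ and $\rho=1$. In both cases
\begin{equation}\label{eq:red}
\dv(\rho\nabla u)+\lambda\rho u=0\quad\text{in }\omega,
\end{equation}
and $\partial_\nu\rho\ge0$ on $\Gamma$ by convexity. Let $K$ be the set of points of
$\Gamma$ that have no straight neighborhood in $\Gamma$.

\subsection{The Optimality Condition}

Near a point $y\in K$ we write $\omega$ as the epigraph of a convex Lipschitz function
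$x_2=f(x_1)$, with $y$ at the origin, and identify points of $\Gamma$ with their
coordinate $x_1$. Then $K$ is the support of $f''$. With the unit tangent
$\tau=(\cos\theta,\sin\theta)$, $\theta=\arctan f'$, and $u_\tau=\nabla u\cdot\tau$, we
define a function and a measure by
\[
j=u_\tau^2-g^2-\lambda u^2+\Lambda+2cu\,\frac{\partial_\nu\rho}{\rho},\qquad
\mu=\rho j\dd x_1+2c\rho u\dd(\sin\theta).
\]
The next lemma provides a multiplier for the convexity constraint. Multipliers of
this kind are used in \cite{LNP}, and we include a direct proof.

\begin{lemma}\label{lem:mult}
The measure $\mu$ has no atoms, and the function
$\xi(x_1)=-\int_0^{x_1}(x_1-s)\dd\mu(s)$ satisfies $\xi\ge0$, and $\xi=\xi'=0$ on $K$.
The restriction of $\mu$ to $K$ vanishes.
\end{lemma}

\begin{proof}
Let $\phi$ be Lipschitz with compact support and $\phi''\ge-Cf''$. Let $Y$ be a
Lipschitz vector field that is supported in the chart and equals $\phi(x_1)e_2$ near
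the graph. For small $t>0$ the function $f+t\phi$ is convex, so transporting
$(\omega,u)$ by $\mathrm{id}+tY$ gives a competitor with $\mathfrak d=O(t)$. By Lemma
\ref{lem:lagr}, the derivative of $E$ at $t=0$ is non-negative. With
$e=|\nabla u|^2-\lambda u^2+\Lambda$ this derivative is
\[
\int_\omega\big(e\dv(\rho Y)-2\rho\nabla u\cdot DY\nabla u\big)\dd x
+2c\int_\Gamma u\big(\nabla\rho\cdot Y+\rho\,\tau\cdot\partial_\tau Y\big)\dd s.
\]
By \eqref{eq:red} the first integrand is the divergence of the $W^{1,1}$ field
$\rho eY-2\rho(Y\cdot\nabla u)\nabla u$. We integrate by parts in both integrals. The
terms containing $u_\tau\,Y\cdot\tau$ cancel, because $gu_\tau=cu_\tau$ by
\eqref{eq:bc}, and there remains
\[
0\le\int_\Gamma\rho j\,Y\cdot\nu\dd s-2c\int_\Gamma\rho u\,Y\cdot\mathrm d\tau
=-\int\phi\dd\mu.
\]
Let $\psi''=-\mu$. We have shown that $\int\psi\dd\vartheta\ge0$ for every compactly
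supported measure $\vartheta\ge-Cf''$ that annihilates affine functions.

For $s_1<s_2<s_3$ the measure
$\frac{s_3-s_2}{s_3-s_1}\delta_{s_1}-\delta_{s_2}+\frac{s_2-s_1}{s_3-s_1}\delta_{s_3}$
annihilates affine functions. If $s_2\in K$, we average it with respect to $f''$ over
middle points near $s_2$. If $s_1,s_3\in K$, we average its negative over outer points
near $s_1$ and $s_3$. These averages are admissible. In the limit we find that
$\psi(s_2)$ lies on or below the chord of $\psi$ over $[s_1,s_3]$ in the first case,
and on or above it in the second.

The atoms of $\mu$ are non-negative, so $\psi'$ can only jump downwards. The first
case therefore shows that $\psi$ is differentiable at every point of $K$ and lies
above its tangent there. The second case then shows that the tangents at any two
points of $K$ coincide with the chord between them. Thus $\mu$ has no atoms, and $\xi$
is the difference between $\psi$ and the common tangent. Finally $\xi'$ is continuous
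and of bounded variation, so by the coarea formula its derivative $-\mu$ vanishes on
$\{\xi'=0\}$. \qed
\end{proof}

Suppose that $y\in K\setminus\cS$, and that $y_k\in K$ and $t_k$ are as in Lemma
\ref{lem:blowup}, with slope $a$. On intervals of size $t_k$ about $y_k$, the function
$j$ converges in the mean to $\Lambda-a^2$ by \eqref{eq:blowup}. There $u=O(t_k)$, and
$\sin\theta$ varies by $o(1)$. Since $\xi(y_k)=\xi'(y_k)=0$, it follows that
\begin{equation}\label{eq:xi}
t_k^{-2}\,\xi(y_k\pm t_k)\to\tfrac12\rho(y)(a^2-\Lambda).
\end{equation}

\subsection{The Shape near the Rim}

\begin{theorem}\label{thm:belt}
Let $(\Omega,u)$ be locally optimal for \Psym, or for \Pgen{} with $d=2$.
\begin{itemize}
\item[\textup{(a)}] Every point of $\Gamma\cap\cR$ lies in the interior of a straight
segment of $\Gamma$.
\item[\textup{(b)}] Near every point of $\Gamma\cap\overline\cI$ the curve $\Gamma$ is
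$C^{1,1}$. Almost everywhere on $K\cap\cI$ the sum $H$ of the principal curvatures of
$\partial\Omega$ satisfies
\begin{equation}\label{eq:curv}
2cuH=c^2-\Lambda+\lambda u^2-u_\tau^2.
\end{equation}
\item[\textup{(c)}] If $\Lambda\le0$, then $\Gamma\cap\cB$ is locally polygonal. If
$\Lambda<0$, a component of $\cB$ that contains a pole lies on a circular cone with
vertex at this pole, or on a plane.
\end{itemize}
\end{theorem}

For \Psym, part (a) says that near each rim circle the surface is a piece of a
circular cone, where cylinders and planes count as degenerate cones.

\begin{proof}
(a) Assume $y\in K\cap\cR$. By Theorem \ref{thm:edges}, $y\notin\cS$.

Let $\Lambda<c^2$. By Lemma \ref{lem:blowup} every blow-up at $y$ has slope $c$, so
\eqref{eq:xi} gives $\xi(x_1)=\frac12\rho(y)(c^2-\Lambda)x_1^2+o(x_1^2)$. Thus $\xi>0$ in
a punctured neighborhood of $y$, and $y$ is an isolated point of the support of $f''$.
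It is then a corner, a contradiction.

Let $\Lambda\ge c^2$. Then $\mu\ge\rho(u_\tau^2-\lambda u^2)\dd x_1$. The function
$v(s)=u(s,f(s))$ vanishes at $0$, so that
$(t-s)v(s)^2\le t\int_0^t(t-s')v'(s')^2\dd s'$ for $0<s<t$. Hence
\[
0\le\xi(t)\le\int_0^t(t-s)\Big(Cv^2-\frac{(v')^2}{C}\Big)\dd s
\le\Big(Ct^2-\frac1C\Big)\int_0^t(t-s)(v')^2\dd s.
\]
So $v=0$ on $(0,t)$ for small $t$, and likewise on $(-t,0)$. This contradicts
$y\in\cR$.

(b) By Lemma \ref{lem:mult} we have $2cu\dd(\sin\theta)=-j\,\mathbf 1_K\dd x_1$. Since
$-j\le c^2-\Lambda+\lambda u^2$, the monotone function $\sin\theta$ is locally Lipschitz
on $\cI$. Formula \eqref{eq:curv} follows from $H=(\sin\theta)'+\partial_\nu\rho/\rho$.
Near $\cR$ we use (a).

(c) On $\cB$ we have
\begin{equation}\label{eq:xibare}
\xi''=\rho(g^2-\Lambda).
\end{equation}
Let $\Lambda\le0$. If a chart inside $\cB$ contained two points of $K$, then $g=0$
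between them, because $\xi'=0$ on $K$. The extension of $u$ by zero across this arc
would solve \eqref{eq:red} and be analytic, which is impossible. So $K\cap\cB$
consists of isolated corners.

Let $\Lambda<0$, and assume that a bare arc joins a corner to a pole $z$. The corner
has a supporting line that misses $z$. Let $\Omega'$ be the interior of the convex hull
of $\Omega$ and an exterior point of the axis close to $z$. Then the corner remains on
the boundary, so $\partial\Omega\cap\Omega'\subset\cB$. Extending $u$ by zero changes $E$
by $\Lambda|\Omega'\setminus\Omega|$, and $\mathfrak d=|\Omega'\setminus\Omega|$. This
contradicts Lemma \ref{lem:lagr}. \qed
\end{proof}

\section{Regularity of the Bare Part}
\label{sec:bare}

For $\Lambda>0$ the set $K\cap\cB$ has no isolated points, but so far it could be a
Cantor set. We exclude this by counting nodal domains, in the spirit of \cite{Lewy}
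and \cite{HO}, and then study the junctions with a conformal map, as in \cite{Lam}.
To handle the weight $\rho$ we compare $u$ at each point with an osculating exact
solution, a device known from overdetermined problems (cf.\ \cite{Mira}).

We identify $\R^2$ with $\mathbb C$ and use the similarity principle, see
\cite[Chapter III]{Vekua}: a continuous function $W$ on a disk with
$|\bar\partial W|\le a|W|$ and $a\in L^4$ has the form $W=e^\psi h$, where
$\psi\in C^{0,1/2}$ and $h$ is holomorphic.

\begin{theorem}\label{thm:bare}
Let $(\Omega,u)$ be as in Theorem \ref{thm:belt}, let $\Lambda>0$ and
$q=\sqrt\Lambda$. Then $\Gamma$ is locally of class $C^{1,1/2}$. The set $\Gamma\cap\cB$
is a locally finite union of segments and of strictly convex arcs on which
$|\nabla u|=q$. For each $y\in K\cap\cB$ there is an integer $n\ge1$ such that
\begin{equation}\label{eq:order}
C^{-1}|x-y|^{n/2}\le|\nu(x)-\nu(y)|\le C|x-y|^{n/2}\quad\text{for }x\in K\text{ near }y,
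\end{equation}
and $n$ is odd if and only if $y$ is an end point of a segment.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:belt} it suffices to argue near a point $y\in K\cap\cB$. By
Theorem \ref{thm:edges}, $\Gamma$ is $C^1$.

\emph{Step 1: Continuity of the gradient.} Since $y$ is not isolated in $K$, there are
scales $t_k\to0$ with $\xi(t_k)=0$ or $\xi(-t_k)=0$. By \eqref{eq:xi} the corresponding
blow-up at $y$ has slope $q$. Let $\varepsilon>0$. By \eqref{eq:near} and Lemma
\ref{lem:barrier} there is $t>0$ such that
$u\le(q+4\varepsilon)h_z+\varepsilon|x-z|^2/t$ in $\Omega\cap B_t(z)$ for all boundary
points $z$ near $y$. So every blow-up with centers $y_k\to y$ has slope at most $q$.
If $y_k\in K$, then $\xi\ge0$ and \eqref{eq:xi} show that the slope equals $q$.

Let $x_k\in\overline\omega\setminus K$ tend to $y$, let $y_k$ be a nearest point of $K$,
and $t_k=|x_k-y_k|$. Since $\Gamma$ is $C^1$ and $B_{t_k}(x_k)$ misses $K$, the set
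$\Gamma\cap B_{t_k/2}(x_k)$ is empty or a segment for large $k$. By Schauder estimates
the functions $u(x_k+t_k\,\cdot)/t_k$ are bounded in $C^2$ on the part of their domain
in $B_{1/4}(0)$. With \eqref{eq:blowup} we obtain $\nabla u(x_k)\to-q\nu(y)$. Thus
$\nabla u$ is continuous up to $\Gamma\cap\cB$, with $g=q$ on $K\cap\cB$. On the bare
segments $g>0$ by Hopf's lemma.

\emph{Step 2: A Beltrami equation.} We place $y$ at the origin and write
$-\nu(y)=e^{i\alpha_0}$. For $T=(\sigma,\alpha,\beta)$ near $T_0=(0,\alpha_0,0)$ let
$U(\,\cdot\,;T)$ be the local solution of \eqref{eq:red} with
\[
U=0\quad\text{and}\quad\nabla U=qe^{\sigma+i\alpha}\qquad
\text{on the line }\{x\cdot e^{i\alpha}=\beta\}.
\]
By the Cauchy--Kovalevskaya theorem it exists and is analytic in $(x,T)$. At $(0,T_0)$
we have $U_\sigma=U_\alpha=0$, $U_\beta=-q$, $\nabla U_\sigma=qe^{i\alpha_0}$ and
$\nabla U_\alpha=iqe^{i\alpha_0}$. So $T\mapsto(U,\nabla U)$ is locally invertible. On the
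closure of $D=\omega\cap B_\delta(y)$, for small $\delta$, the equations
\[
u(x)=U(x;T(x)),\qquad\nabla u(x)=(\nabla U)(x;T(x))
\]
therefore define $T(x)$ as an analytic function of $(x,u(x),\nabla u(x))$. On $\Gamma$
we have $qe^\sigma=g$ and $e^{i\alpha}=-\nu$.

Differentiating the first equation gives
$U_\sigma\nabla\sigma+U_\alpha\nabla\alpha+U_\beta\nabla\beta=0$. Differentiating the second
and eliminating $\nabla\beta$ gives
\begin{gather*}
D^2u-D^2U=A_1\otimes\nabla\sigma+A_2\otimes\nabla\alpha,\\
A_1=\nabla U_\sigma-\frac{U_\sigma}{U_\beta}\nabla U_\beta,\qquad
A_2=\nabla U_\alpha-\frac{U_\alpha}{U_\beta}\nabla U_\beta.
\end{gather*}
This matrix is symmetric, and it is trace-free since $u$ and $U$ solve \eqref{eq:red}
and agree to first order. In complex notation these two facts read
$\overline{A_1}\nabla\sigma+\overline{A_2}\nabla\alpha=0$. Hence
$\Phi=\sigma-i(\alpha-\alpha_0)$ satisfies
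\begin{equation}\label{eq:beltrami}
\bar\partial\Phi=\varkappa\,\bar\partial\overline\Phi,\qquad
\varkappa=\frac{\overline{A_2}+i\overline{A_1}}{\overline{A_2}-i\overline{A_1}}.
\end{equation}
If $U(x;T)=0$, then $x$ lies on the line and $A_1=qe^{\sigma+i\alpha}$. Moreover $A_2$ is
the derivative of $\nabla U(x;T)$ when the line is rotated about $x$, so $A_2=iA_1$.
Consequently $\varkappa$ is $u$ times an analytic function of $(x,u,\nabla u)$, and we may
assume $|\varkappa|\le1/2$. Since $\nabla u$ is bounded, interior estimates give
$u|D^2u|\le C$, and thus $|\nabla\varkappa|\le C$ in $D$.

\emph{Step 3: Segments do not accumulate.} The map $\Phi$ is continuous on
$\overline D$, quasiregular by \eqref{eq:beltrami}, and not constant near $y$ because
$y\in K$. By Sto\"ilow's theorem \cite[Section 5.5]{AIM} it is the composition of a
homeomorphism of the plane and a holomorphic function. Inserting a Riemann map, we
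write $\Phi=h\circ\chi$. Here $\chi$ is a homeomorphism of $\overline D$ onto the closed
extended upper half-plane with $\chi(y)=0$, and $h$ is holomorphic, non-constant and
continuous up to the boundary.

Near $0$ we have $\operatorname{Re}h=0$ on $\chi(K)$, while $\operatorname{Im}h$ is
locally constant on $\R\setminus\chi(K)$. So $h$ extends by reflection across all real
points near $0$ outside the boundary of $\chi(K)$, which is nowhere dense. We choose
two such points $s_-<0<s_+$, and let $D^+$ be the closed half-disk over $[s_-,s_+]$.

Every component of $D^+\cap\{\operatorname{Re}h\ne0\}$ meets the closed semicircle.
Otherwise $\operatorname{Re}h$ would have a local extremum at an interior point, or at
a real point outside $\chi(K)$, where it has an even harmonic extension. Since
$\operatorname{Re}h$ is real analytic on the closed semicircle, there are only finitely
many components.

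Consider a maximal segment of $\Gamma$ that is mapped into $(s_-,s_+)$. As $\xi'$
vanishes at its end points, \eqref{eq:xibare} gives $\int\rho(g^2-q^2)\dd x_1=0$ over
the segment. We cannot have $g\equiv q$ there, for then $h$ would be constant. So the
image of the segment meets a positive and a negative component. If there were
infinitely many such segments, two of them would meet the same pair of components in
the same order. Two disjoint paths in $D^+$ would then join interlacing pairs of
boundary points, which is impossible. Hence, on each side of $y$, a short arc of
$\Gamma$ is either straight or contained in $K$.

\emph{Step 4: The expansion at $y$.} On a straight side of $y$ the function $\Phi$ is
real, and on a side contained in $K$ it is imaginary. The function
$w=\Phi-\varkappa\overline\Phi$ equals $\Phi$ on $\Gamma$, and by \eqref{eq:beltrami}
\[
|\bar\partial w|=|\bar\partial\varkappa|\,|\Phi|\le C|w|.
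\]
Let $\varphi$ map the upper half-plane conformally onto $D$, with $\varphi(0)=y$. Near
$0$ we have $\varphi'\in L^4$, because $\Gamma$ is $C^1$, and $|\varphi'|\ge1/C$, because
$D$ is convex, see \cite[Chapter 3]{Pom} and \cite[Lemma 3.1]{Lam}. In particular
$\varphi^{-1}$ is Lipschitz near $y$.

The function $W=(w\circ\varphi)^2$ is real on the real axis near $0$. We extend it by
$W(\bar z)=\overline{W(z)}$ and apply the similarity principle. Since $W(0)=0$ and
$W\not\equiv0$, we obtain an integer $n\ge1$ with
\begin{equation}\label{eq:expansion}
w(\varphi(z))=z^{n/2}b(z),\qquad b\in C^{0,1/2},\quad b(0)\ne0.
\end{equation}
Hence $w$, and with it $\nu$, is $C^{0,1/2}$ near $y$. By the Kellogg--Warschawski
theorem $\varphi$ is then Lipschitz near $0$ as well, and \eqref{eq:order} follows
from $|w|=|\alpha-\alpha_0|$ on $K$. Finally, $n$ is odd if and only if $W$ changes sign
on the real axis at $0$, that is, if and only if exactly one side is straight. \qed
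\end{proof}

\section{Small Masses and Comparison with the Numerical Experiments}
\label{sec:small}

\subsection{Small Masses}

We now check that the results above apply to the minimizers in a hold-all domain. Let
$\widehat Q$ be an open ball with $|\widehat Q|>M$, centered on the axis in the case of
\Psym. Under the additional constraint $\Omega\subset\widehat Q$ both problems have
minimizers, see \cite[Proposition 1]{KBW} and \cite[Proposition 2.2]{BBK}.

\begin{theorem}\label{thm:small}
If $m$ is sufficiently small, every such minimizer $(\Omega,u)$ with $u\ge0$ is locally
optimal, has $\Lambda>0$ and has a non-empty rim. Moreover:
\begin{itemize}
\item[\textup{(a)}] For \Psym{} the boundary is locally $C^{1,1/2}$ away from the poles
and contains a conical belt.
\item[\textup{(b)}] For $d=2$ the boundary contains a segment and is $C^{1,1/2}$, but it
is not $C^{1,\gamma}$ for any $\gamma>1/2$.
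\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove the claims along a subsequence of an arbitrary sequence of
minimizers with $m\to0$. We omit the index.

\emph{Step 1: Convergence to the ball.} Let $\lambda_D$ be the first Dirichlet
eigenvalue of a ball of volume $M$, so that $\lambda\le\lambda_D$. We may assume that
$\Omega$ converges to a convex domain $\Omega_0$ of volume $M$, and that uniformly
bounded extensions of $u$ converge weakly in $H^1(\R^d)$ to some $u_0$ with
$\|u_0\|_{L^2(\Omega_0)}=1$. Since $\int_{\partial\Omega}u\dd s\le(m\lambda_D)^{1/2}$,
passing to the limit in the divergence theorem shows that $u_0\in H^1_0(\Omega_0)$. By
lower semicontinuity and the Faber--Krahn inequality, $\Omega_0$ is a ball, $u_0$ is its
first eigenfunction, $\lambda\to\lambda_D$ and $mc^2\to0$. Hence
$\Lambda\to2\lambda_D/(dM)>0$. Domains close to $\Omega_0$ can be translated into
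$\widehat Q$, so the pairs are locally optimal. After translating and scaling we assume
$\Omega_0=B_1(0)$.

\emph{Step 2: Existence of a rim.} Assume that $u>0$ on $\partial\Omega$, except
possibly at the poles. Let $v$ be Lipschitz, and for \Psym{} symmetric and zero near
the poles. For small $|t|$ the expression $J_m(u+tv,\Omega)-\lambda\|u+tv\|_{L^2}^2$ is a
non-negative quadratic polynomial that vanishes at $t=0$. So
\[
\int_\Omega|\nabla v|^2\dd x+\frac1m\Big(\int_{\partial\Omega}v\dd s\Big)^2
\ge\lambda\int_\Omega v^2\dd x.
\]
Points have zero capacity, so this also holds if $v$ is a coordinate function (along
the axis) minus its boundary mean. In the limit we obtain $\lambda_D\le d+2$. This is
false, since $\lambda_D>5$ for $d=2$ and $\lambda_D=\pi^2$ for $d=3$. As $\cI\ne\emptyset$,
there is a rim point that is not a pole. Theorems \ref{thm:belt} and \ref{thm:bare} now
give all claims except the sharpness in (b).

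\emph{Step 3: An auxiliary function.} From now on $d=2$. We have
$u\in C^1(\overline\Omega)$. Near $\cB$ this was shown in the proof of Theorem
\ref{thm:bare}, and near $\cI$ it is the regularity of the Neumann problem in a $C^{1,1}$
domain. Near $\cR$ the boundary is flat. Subtracting a local $C^2$ solution of
$-\Delta v=\lambda u$, $\partial_\nu v=-c$ leaves a harmonic solution of the Signorini
problem with a $C^2$ obstacle, and such solutions are $C^1$ up to the boundary by
\cite{Caf}. In particular $g=c$ on $\overline\cI$ and $g>0$ on all of $\Gamma$.

We use Payne's function $P=|\nabla u|^2+\lambda u^2$ (cf.\ \cite{Sperb}) and claim that
its minimum over $\overline\Omega$ is not attained in $\Omega$. Locally in $B_1(0)$ it
converges to a positive multiple of $(J_0^2+J_1^2)(\sqrt{\lambda_D}|x|)$, with the Bessel
functions $J_0,J_1$, and this is strictly decreasing in $|x|$. So $P$ is not constant,
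and its minimum points $x_*$ satisfy $|x_*|\to1$. From $\Delta P=-4\det D^2u$ and
$D^2u\nabla P=-2(\det D^2u)\nabla u$ we get
\begin{equation}\label{eq:P}
|\nabla u|^2\Delta P=2D^2u\nabla u\cdot\nabla P.
\end{equation}
By the strong minimum principle and analyticity, $x_*\in\Omega$ is only possible if
$\nabla u(x_*)=0$.

In that case let $\phi$ be the radial solution of $-\Delta\phi=\lambda\phi$ in
$\R^2\setminus\{0\}$ with $\phi(x_*)=1$ and $\nabla\phi(x_*)=0$. On the collar
$\Omega\cap\{|x|>1-\delta\}$ we have $\phi\ge1/2$ and $|\nabla\phi|\le C\delta$ if $\delta$ and
then $m$ are small. The quotient $v=u/\phi$ solves $\dv(\phi^2\nabla v)=0$ there.
Uniformly in $m$ we have $c\ge\lambda|\partial\Omega|^{-1}\int_\Omega u\dd x\ge1/C$, and
$u\le C$ by Moser iteration, since $u\,\partial_\nu u\le0$. For a small fixed $\delta$ it
follows that $\partial_\nu v<0$ on $\cI$. On $\Gamma\setminus\cI$ this holds because $g>0$.
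By the convergence to $u_0$, the radial derivative of $v$ is also negative on
$\{|x|=1-\delta\}$. So $\nabla v$ has winding number one on both boundary curves of the
collar. By the similarity principle, applied to $\partial v$, all zeros of $\nabla v$ are
isolated and have negative index. Hence there are none, which contradicts
$\nabla v(x_*)=0$.

\emph{Step 4: Sharpness.} On a straight piece of $\Gamma$ on which $u$ is smooth,
\[
\partial_\nu P=2gu_{\tau\tau}-2u_\tau g_\tau.
\]
By \eqref{eq:P} and Hopf's lemma this must be negative at a minimum point of $P$. We
have $P\ge c^2$ on $\overline\cI$, with equality on $\cR$. If $\min P=c^2$, then
$g\equiv c$ on $\Gamma$. In this case $u$ is smooth near a rim point, and
$\partial_\nu P=2cu_{\tau\tau}\ge0$ at that point, a contradiction. So the minimum is
attained in $\cB$. Since $\partial_\nu P=0$ on bare segments, it is attained in
$K\cap\cB$. Therefore $K\cap\cB\ne\emptyset$ and $P\ge q^2$ in $\Omega$.

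By Theorem \ref{thm:belt} the set $K\cap\cB$ is closed. It is not all of $\Gamma$, so by
Theorem \ref{thm:bare} it contains an end point $y$ of a segment, where $n$ is odd. In
the plane the osculating solutions are
$U=qe^\sigma\lambda^{-1/2}\sin(\lambda^{1/2}(x\cdot e^{i\alpha}-\beta))$. Thus
$q^2e^{2\sigma}=P$, and $\operatorname{Re}\Phi\ge0$ in $D$. By \eqref{eq:expansion} we have
$\Phi(\varphi(z))=z^{n/2}(b(0)+o(1))$, whose argument varies by $n\pi/2+o(1)$ along small
semicircles. This forces $n\le2$, hence $n=1$, and the claim follows from
\eqref{eq:order}. \qed
\end{proof}

\subsection{The Computed Shapes}

\begin{remark}
If the shapes computed in \cite{KBW} approximate locally optimal bodies, then by
Theorem \ref{thm:belt} the kink at the rim is not an edge of these bodies. Our results
leave two sources of large curvature near the rim. Formula \eqref{eq:curv} permits
curvature of order $1/u$ where the film is thin, and by \eqref{eq:order} the curvature
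can be unbounded at the bare end of a belt. We have no lower bound for the distance
between the rim and the ends of its belt, so these features may lie below the mesh
size.
\end{remark}

\begin{remark}
The following reading of the data is only heuristic. Along a smooth branch of optimal
pairs $\mathrm d\lambda/\mathrm dm=-c^2$, so for $d=3$ the multiplier $\Lambda$ has the
sign of the derivative of $m^{2/3}\lambda$. For the asymmetric shapes in
\cite[Section 6.2]{KBW} this quantity is about $10.83$, $13.32$, $13.58$ for $m=2,5,6$,
and $13.70$, $13.66$, $13.60$ for $m=11,12,13$. This suggests that Theorem
\ref{thm:bare} applies to the lower masses. In view of Theorem \ref{thm:belt}(c), a
true singularity should rather be expected for the larger masses, in the form of a
bare conical tip.
\end{remark}

\begin{remark}
Three questions remain open in dimension three. We do not exclude an $\cH^1$-null set of
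singular points in the rim, which for \Psym{} can only consist of poles. The belts are
obtained only for the rotationally symmetric problem. The exponent $1/2$ is shown to be
attained only in the plane.
\end{remark}

\end{document}
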